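# Causal Conclusions that Flip Quadratically Often and Their Exact Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistent methods for causal discovery can be forced to withdraw their conclusions as the sample grows. The causal flipping theorem of Kelly and Mayo-Wilson forces one retraction concerning a given edge for each isolated variable, and hence $d-2$ retractions on $d$ variables. We determine the exact number, for linear Gaussian and for discrete networks. With $N=\binom d2$, the minimax number of retractions in chance about a *single* edge is $N$ if $N$ is odd and $N-1$ if $N$ is even. The minimax number of outright reversals between $X\to Y$ and $X\leftarrow Y$ is $\lfloor (N-3)/2\rfloor$ for every $d\ge3$, except possibly $d=6$. Near any network with $k$ isolated variables, the earlier bound $k$ rises to within one of the number of pairs of variables that include an isolated one, and this is again best possible. We call these results the *sharp causal flipping theorem*. They show that, measured in retractions, orienting one edge is essentially as hard as learning the whole network.

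## 1 Introduction

Under the Markov and faithfulness assumptions, observational data determine the orientation of some causal edges, and there are methods that converge to those orientations (Spirtes et al. 2000, Chickering 2002). The convergence cannot be uniform (Robins et al. 2003). Kelly and Mayo-Wilson (2010) showed that it cannot be direct, either. If a network has $k$ isolated variables besides $X$ and $Y$, then every consistent method retracts its answer about the edge between $X$ and $Y$ nearly $k$ times in some nearby distribution. They proposed that methods be judged by how close they come to the least possible number of retractions. To apply that standard, one has to know the number. Their theorem gives a lower bound that is linear in the number $d$ of variables, and no upper bound.

In this paper, we find the number. It is the largest odd integer not exceeding $N=\binom d2$. We also count the retractions that matter most for policy, in which cause and effect trade places. On twenty variables, the earlier construction forces 18 retractions and 17 reversals. The true values are 189 and 93. The upper bounds are approached, to within any $\epsilon>0$, by a method that works from random samples, answers at every sample size, and converges almost surely.

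The closest upper bound in the literature is due to Schulte et al. (2007, 2010). They show that identifying the *entire* network, up to equivalence, from an error-free list of dependencies takes $N$ mind changes. There every new edge changes the answer, so their result does not say how often the status of one fixed edge can change. Later work on the stability of orientations concerns other models or other costs. Orientation is statistically decidable in linear non-Gaussian models (Genin and Mayo-Wilson 2020), but not when latent confounders are admitted (Genin 2021). Zhao (2026) studies what a weak edge costs in the length of a confidence interval.

Our lower bounds follow Kelly and Mayo-Wilson in leading a method up a chain of nested models. The new ingredient is the chain. Theirs spends a whole variable on each reversal. Ours spends two edges, which is the least possible, and leaves at most one edge unused.

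## 2 Causal Questions and Consistent Methods

Let $\mathcal V$ be a set of $d\ge 3$ variables, including $X$ and $Y$. A **conditional independence constraint** (CIC) says that two variables are independent given a set of others. Let $Ip$ be the set of CICs true of distribution $p$, and let $I\mathcal G$ be the set entailed by the Markov condition for the directed acyclic graph (DAG) $\mathcal G$. Then $p$ is **faithful** to $\mathcal G$ if $Ip=I\mathcal G$.

Fix one of two families: the nondegenerate Gaussian distributions on $\mathcal V$, or all distributions on a finite product space in which each variable has at least two values. Let $\mathbf P$ consist of the members of the family that are faithful to some DAG, and let $\mathbf P_{\mathcal G}$ consist of those faithful to $\mathcal G$.

Two DAGs are **equivalent** if they entail the same CICs. A directed edge is **essential** in $\mathcal G$ if it belongs to every equivalent DAG. The **edge orientation question** has four answers:

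- $\mathbf T_{X\to Y}$: the edge $X\to Y$ is essential;
- $\mathbf T_{X\leftarrow Y}$: the edge $X\leftarrow Y$ is essential;
- $\mathbf T_{X-Y}$: $X$ and $Y$ are adjacent, but the edge is not essential;
- $\mathbf T_{\neg(X-Y)}$: $X$ and $Y$ are not adjacent.

Call the first two the **orientations**, and abbreviate them $+$ and $-$. Write $\mathbf T_{\mathcal G}$ for the answer true of $\mathcal G$.

A **method** $M$ is a sequence of measurable maps $M_n$, $n\geq 0$, from samples of size $n$ to answers. Let $p^\infty$ be the law of an infinite i.i.d. sequence drawn from $p$, and apply $M_n$ to its first $n$ terms. The method is **consistent** if $p^\infty(M_n=\mathbf T_{\mathcal G})\to1$ whenever $p\in\mathbf P_{\mathcal G}$.

## 3 Chains of Causal Networks

An **unshielded collision** is a triple $u\to v\leftarrow w$ in which $u$ and $w$ are not adjacent.

**Proposition 1** (Verma and Pearl 1990). *Two DAGs are equivalent if and only if they have the same adjacencies and the same unshielded collisions.*

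So the edges of an unshielded collision are essential. We also use three standard rules (Meek 1995a).

- **R1.** If $a\to b$ is essential, $b\to c$ is an edge, and $a,c$ are not adjacent, then $b\to c$ is essential.
- **R2.** If $a\to b$ and $b\to c$ are essential and $a,c$ are adjacent, then $a\to c$ is essential.
- **R3.** If $u\to v\leftarrow w$ is an unshielded collision and $a$ is a parent of $u$, $v$ and $w$, then $a\to v$ is essential.

In each case, the opposite orientation would force a cycle or a new unshielded collision.

Write $\mathcal G\preceq\mathcal H$ if $I\mathcal H\subseteq I\mathcal G$. An edge $a\to b$ is **covered** if the parents of $b$ are exactly $a$ and the parents of $a$. Reversing a covered edge yields an equivalent DAG.

**Theorem 1** (Chickering 2002). *$\mathcal G\preceq\mathcal H$ if and only if $\mathcal H$ can be reached from $\mathcal G$ by a finite sequence of edge additions and covered edge reversals, each of which yields a DAG.*

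A **chain** from $\mathcal G$ is a sequence $\mathcal G=\mathcal G_0\preceq\dots\preceq\mathcal G_j$. It determines a sequence of answers. In any sequence of answers, a **change** is a pair of consecutive terms that differ. A **reversal** is a change in the subsequence formed by the orientations. Define:

$$\begin{aligned}\ell(\mathcal G)&=\text{the greatest number of changes along a chain from }\mathcal G;\\ \phi(\mathcal G)&=\text{the greatest number of reversals along a chain from }\mathcal G.\end{aligned}$$

Both are finite, since each change loses a CIC. Let $\mathcal G_\emptyset$ be the DAG without edges.

## 4 Empirical Approximation

Let $\rho$ be total variation distance between the laws of *one* observation.[^1] Neighborhoods and closures are taken in $\mathbf P$ and refer to $\rho$, unless we say otherwise. If event $A$ depends on the first $n$ observations only, then $|p^\infty(A)-q^\infty(A)|\le n\rho(p,q)$. So the chance of $A$ is continuous in $p$.

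[^1]: Kelly and Mayo-Wilson apply total variation distance to the infinite product measures. Distinct infinite i.i.d. products are mutually singular, so the definition has to be amended as above. Their argument survives the amendment.

We also need a distance in which empirical distributions converge. Code discrete values as integers, let $B_1,B_2,\dots$ enumerate the orthants $\{x\in\mathbb R^d:x\le a\}$ with $a\in\mathbb Q^d$, and define:

$$\lambda(p,q)=\sum_{i\ge1}2^{-i}\,|p(B_i)-q(B_i)|.$$

This is a metric, $\lambda\le\rho$, and convergence in $\lambda$ implies weak convergence.

**Proposition 2.** *(a) Each $\mathbf P_{\mathcal G}$ is nonempty, and if $\mathcal G\preceq\mathcal H$, then $\mathbf P_{\mathcal G}$ lies in the closure of $\mathbf P_{\mathcal H}$. (b) For each CIC, the members of $\mathbf P$ that satisfy it form a $\lambda$-closed subset of $\mathbf P$.*

**Proof:** In the linear Gaussian or multinomial model of any DAG $\mathcal H$, the parameters that yield distributions unfaithful to $\mathcal H$ have Lebesgue measure zero (Spirtes et al. 2000, Meek 1995b). So the faithful parameters are dense. The distribution is $\rho$-continuous in the parameters, and each member of $\mathbf P_{\mathcal G}$ belongs to the model of $\mathcal H$ when $\mathcal G\preceq\mathcal H$. That gives (a). Within either family, weak convergence implies convergence of the covariances or of the cell probabilities, and a CIC is a system of polynomial equations in those quantities. That gives (b). ⊣

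The closure property in (a) is what Kelly and Mayo-Wilson call being *dependency driven*. The next proposition is their forcing argument, stated for the joint chance of the successive outputs.

**Proposition 3.** *Let $M$ be consistent, let $\mathcal G_0\preceq\dots\preceq\mathcal G_j$ be a chain, and let $\mathbf O$ be an open neighborhood of $p\in\mathbf P_{\mathcal G_0}$. For each $\epsilon>0$ and each $n_*$, there exist $q\in\mathbf O$ and sample sizes $n_*<n_0<\dots<n_j$ such that:*

$$q^\infty\big(M_{n_i}=\mathbf T_{\mathcal G_i}\text{ for all }i\le j\big)>1-\epsilon.$$

**Proof:** We show by induction on $j$ that such a $q$ exists in $\mathbf O\cap\mathbf P_{\mathcal G_j}$. For $j=0$, take $q=p$ and use consistency. Suppose that $q,n_0,\dots,n_j$ have been found. The members of $\mathbf O$ that satisfy the displayed inequality form an open set containing $q$. By proposition 2(a), it contains some $q'\in\mathbf P_{\mathcal G_{j+1}}$. Since $q'^\infty(M_n=\mathbf T_{\mathcal G_{j+1}})\to1$ and the inequality is strict, any sufficiently large $n_{j+1}$ will do. ⊣

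## 5 Retractions in Chance and Flips

Following Kelly and Mayo-Wilson, define the total **retractions in chance** of $M$ in $p$:

$$r(M,p)=\sum_{n\ge1}\sum_{\mathbf T}\max\{0,\;p^\infty(M_{n-1}=\mathbf T)-p^\infty(M_n=\mathbf T)\}.$$

The inner sum is at most $p^\infty(M_{n-1}\ne M_n)$. So $r(M,p)$ is at most the expected number of changes in $M_0,M_1,\dots$. Define the **flips** $f(M,p)$ to be the expected number of reversals in that sequence. Let $r(M)$ and $f(M)$ be the suprema over $p\in\mathbf P$.

We now construct a method that retracts little more than the chains require. It keeps its old answer until the unrefuted CICs are exactly those of some DAG. Waiting strategies of this kind, and the link between chains and mind changes, come from formal learning theory (Luo and Schulte 2006, Schulte et al. 2007). Summable error chances are a standard route to almost sure convergence (Dembo and Peres 1994, Genin and Kelly 2017). What needs care is that the method must recover from a sampling error at a small expected cost.

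**Proposition 4.** *Let $\mathbf U$ be a nonempty, $\lambda$-closed subset of $\mathbf P$ such that $Iq\subseteq I\mathcal G$ for all $q\in\mathbf U$, and let $\epsilon>0$. There is a method $M$ that converges almost surely to the true answer in every member of $\mathbf P$, and such that for all $p\in\mathbf U$:*

$$r(M,p)\le\ell(\mathcal G)+\epsilon\quad\text{and}\quad f(M,p)\le\phi(\mathcal G)+\epsilon.$$

**Proof:** Let $\hat p_n$ be the empirical distribution of the first $n$ observations. Fix $\delta\in(0,1)$ and put:

$$\eta_n=\frac1{2\sqrt n}+\sqrt{\frac{\log(2n^2/\delta)}{2n}}.$$

When $p$ is true, call $n$ **bad** if $\lambda(p,\hat p_n)>\eta_n$. The mean of $\lambda(p,\hat p_n)$ is at most $1/(2\sqrt n)$, and altering one observation alters it by at most $1/n$. By the bounded differences inequality (McDiarmid 1989), it exceeds its mean by more than $t$ with chance at most $e^{-2nt^2}$. So $n$ is bad with chance at most $\delta/(2n^2)$, and the expected number of bad sizes is less than $\delta$.

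The method proceeds in rounds. A round has a starting time $s$, a candidate set $\mathbf C$, and a current DAG, whose answer the method outputs. The first round starts at $s=0$, with $\mathbf C=\mathbf U$ and current DAG $\mathcal G$. Each later round starts with $\mathbf C=\mathbf P$ and current DAG $\mathcal G_\emptyset$. At sample size $n>s$, let:

$$\Delta_n(q)=\max_{s<i\le n}\lambda(q,\hat p_i)/\eta_i.$$

If $\inf_{q\in\mathbf C}\Delta_n(q)>1$, start a new round at $n$. Otherwise, let $J_n$ be the set of CICs $c$ such that:

$$\inf\{\Delta_n(q):q\in\mathbf C,\ c\in Iq\}\le1,$$

where $\inf\emptyset=\infty$. If $J_n=I\mathcal H$ for some DAG $\mathcal H$, make such an $\mathcal H$ current. If not, keep the current DAG. The infima can be taken over countable $\lambda$-dense subsets, so the method is measurable.

*Convergence.* Let $p\in\mathbf P$ be true. Almost surely, only finitely many sizes are bad. A round with $p\in\mathbf C$ can end at $n$ only if some size in $(s,n]$ is bad. These intervals are disjoint, and $p\in\mathbf C$ in every round after the first. So there is a last round. In that round, since $\eta_n\to0$:

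$$\Delta_n\to\infty\text{ uniformly on each set at positive }\lambda\text{-distance from }p.\tag{1}$$

The round never ends and $\mathbf C$ is closed, so $p\in\mathbf C$. Suppose that some $i>s$ were bad. Then for all $n\ge i$, the function $\Delta_n$ would exceed a fixed constant greater than 1 on a fixed $\lambda$-ball around $p$. By (1), the round would end. Hence $\Delta_n(p)\le1$ and $Ip\subseteq J_n$ throughout the round. By (1) and proposition 2(b), each CIC outside $Ip$ is eventually outside $J_n$. So $J_n=Ip$ from some point on.

*Counting.* Let $p\in\mathbf U$, and let $R$ be the number of rounds after the first. Now every round has $p\in\mathbf C$, so $R$ is at most the number of bad sizes and has mean less than $\delta$. Within a round, $J_n$ can only shrink, and it is contained in the set of CICs entailed by the starting DAG. So the current DAGs of a round form a chain from the starting DAG. Therefore, the method makes at most $\ell(\mathcal G)+R(\ell(\mathcal G_\emptyset)+1)$ changes and at most $\phi(\mathcal G)+R(\phi(\mathcal G_\emptyset)+1)$ reversals. Take expectations and choose $\delta$ small. ⊣

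The statistical problem now reduces to a graphical one. From here on, infima over $M$ range over consistent methods.

**Proposition 5.** *Let $p\in\mathbf P_{\mathcal G}$, and let $\mathbf O$ range over the open neighborhoods of $p$. Then:*

$$\inf_{M,\mathbf O}\ \sup_{q\in\mathbf O}r(M,q)=\ell(\mathcal G),\qquad\inf_{M,\mathbf O}\ \sup_{q\in\mathbf O}f(M,q)=\phi(\mathcal G).$$

*Moreover, $\inf_M r(M)=\ell(\mathcal G_\emptyset)$ and $\inf_M f(M)=\phi(\mathcal G_\emptyset)$, and the first of these two infima is not attained.*

**Proof:** Apply proposition 3 to a chain with $\ell(\mathcal G)$ changes. At each change, the chance of the old answer falls from above $1-\epsilon$ to below $\epsilon$. So the retractions after $n_*$ total at least $(1-2\epsilon)\ell(\mathcal G)$. A chain with $\phi(\mathcal G)$ reversals likewise gives $f(M,q)\ge(1-\epsilon)\phi(\mathcal G)$. That proves the lower bounds.

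By proposition 2(b), a small closed $\lambda$-ball around $p$ can serve as $\mathbf U$ in proposition 4. It contains a neighborhood of $p$, since $\lambda\le\rho$. For $\mathcal G_\emptyset$, one can take $\mathbf U=\mathbf P$. That proves the upper bounds.

Finally, let $M$ be consistent and let $p\in\mathbf P_{\mathcal G_\emptyset}$ have full support. Suppose that $r(M,p)=0$. Then the chances of the answers do not depend on $n$, so $M_n=\mathbf T_{\neg(X-Y)}$ almost surely in $p$, for each $n$. By absolute continuity at each sample size, the same holds in every member of $\mathbf P$, contrary to consistency. So the retractions in $p$ up to some $n_*$ exceed some $\gamma>0$. By continuity, they do so throughout a neighborhood of $p$. The first paragraph, applied in that neighborhood, gives $r(M)\ge\ell(\mathcal G_\emptyset)+\gamma$. ⊣

## 6 Chains that Waste No Edges

Let $2\le m<d$ and $k=d-m$. Let $\mathcal K_m$ be a DAG that is complete on $m$ variables, including $X$ and $Y$, and has no other edges. The number of edges it lacks is:

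$$E=\binom d2-\binom m2=km+\binom k2.$$

**Proposition 6.** *The following bounds hold:*

$$\begin{aligned}\ell(\mathcal K_m)&\le2\lfloor E/2\rfloor,&\phi(\mathcal K_m)&\le\lfloor E/2\rfloor-1,\\ \ell(\mathcal G_\emptyset)&\le2\lfloor(N-1)/2\rfloor+1,&\phi(\mathcal G_\emptyset)&\le\lfloor(N-3)/2\rfloor.\end{aligned}$$

**Proof:** Extend a given chain to a complete DAG, and refine it by theorem 1. This loses no changes or reversals. Covered edge reversals preserve the answer, so we obtain one answer for each number of edges. Adding an edge to a DAG that contains $X\to Y$ yields a DAG that contains $X\to Y$, and likewise for $X\leftarrow Y$. So opposite orientations are never consecutive, and adjacency is never lost.

Let $t$ be the number of maximal runs of consecutive orientations. There are at most $\max\{0,t-1\}$ reversals. Every change enters a run, leaves a run, or passes from $\mathbf T_{\neg(X-Y)}$ to $\mathbf T_{X-Y}$. Starting from $\mathcal K_m$, there are $E+1$ answers, of which the first and last are $\mathbf T_{X-Y}$. So $t\le\lfloor E/2\rfloor$, and there are $2t$ changes. Starting from $\mathcal G_\emptyset$, the answers at $0$, $1$ and $N$ edges are not orientations. So $t\le\lfloor(N-1)/2\rfloor$, and there are at most $2t+1$ changes. ⊣

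To meet these bounds, the new edges must alternately orient the edge between $X$ and $Y$ and release it, although most of them touch neither variable. We arrange this by growing a clique.

A **configuration** consists of a **core** $K\subseteq\mathcal V$ containing $X$ and $Y$, together with a **base** $B(w)$ for each **satellite** $w\in\mathcal V\setminus K$. Each satellite is of one of four kinds:

- **free**: $B(w)\subseteq K\setminus\{X,Y\}$;
- **positive**: $X\in B(w)\subseteq K\setminus\{Y\}$;
- **negative**: $Y\in B(w)\subseteq K\setminus\{X\}$;
- **attached** to a positive or negative satellite $c$: $c\in B(w)\subseteq(\{c\}\cup B(c))\setminus\{X,Y\}$.

The **size** of $w$ is $s_w=|B(w)|$. The undirected graph of the configuration joins every two members of the core, and joins each satellite to the members of its base. Every base is a clique. When a move makes a satellite adjacent to the whole core, the satellite is **absorbed**: it becomes a member of the core, and the satellites attached to it become free.

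Call an ordering of the variables **perfect** if the earlier neighbors of each variable form a clique. Directing all edges forward in a perfect ordering gives a DAG with no unshielded collisions. By proposition 1, all such DAGs are equivalent, and we say that they **represent** the configuration. One perfect ordering lists the core in any order, then the unattached satellites, then the attached ones. Hence, the answer in every configuration is $\mathbf T_{X-Y}$.

There are four **moves**. We state the first three in one version. Each has a mirror image, obtained by exchanging $X$ with $Y$ and $+$ with $-$.

1. **Step** $w^+$. If $w$ is free or positive and $s_w+2\le|K|$, its base gains two members of the core. It is absorbed if its new size is $|K|$, and is positive otherwise.
2. **Guided step** $w^+_c$. If $c$ is positive, $w$ has size 0 or is attached to $c$, and $s_w+2\le s_c$, then the size of $w$ grows by two and $w$ ends up attached to $c$.
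3. **Handover** $[b^+a^-]$. If $|K|\ge3$, $b$ is positive of size $|K|-1$, and $a$ has size 0, then $b$ is absorbed and $a$ becomes negative of size 3.
4. **Idle move** $\iota$. An unattached satellite of size $|K|-1$ is absorbed.

Steps preserve the parity of each size, so steps and idle moves alone would waste an edge whenever the core has odd size. The handover avoids that waste. The guided step lets a satellite produce one orientation early and the other later.

**Proposition 7.** *Each move can be carried out by a chain from a DAG representing the old configuration to one representing the new. A step or guided step adds two edges, and the answer after the first is the orientation in the superscript. The handover $[b^+a^-]$ adds four edges, with successive answers $+$, $\mathbf T_{X-Y}$, $-$, $\mathbf T_{X-Y}$. The idle move adds one edge.*

**Proof:** In each ordering below, the unlisted satellites come last, with the unattached before the attached. The parents of each of them are then its base.

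*Step.* If $s_w+2=|K|$, let $v=Y$ and let $u$ be the other member of $K\setminus B(w)$. Otherwise, choose distinct $u,v\in K\setminus(B(w)\cup\{Y\})$, with $u=X$ if $w$ is free. Either way, $X\in B(w)\cup\{u\}$. The ordering

$$B(w),\ u,\ w,\ v,\ \text{the rest of }K$$

is perfect. Add $w\to v$ to its DAG. Then $u\to v\leftarrow w$ is an unshielded collision. So $X\to v$ is essential, directly if $X=u$ and by R3 otherwise. If $v=Y$, the answer is $+$. If not, $v\to Y$ is essential by R1, because $w$ is not adjacent to $Y$, and then $X\to Y$ is essential by R2. Now add $u\to w$. The ordering is perfect for the resulting graph, in which $B(w)$ has gained $u$ and $v$.

*Guided step.* The set $Q=(\{c\}\cup B(c))\setminus\{X\}$ has $s_c$ members and contains $B(w)$. Choose distinct $u,v\in Q\setminus B(w)$, with $u=c$ if $B(w)$ is empty. The ordering

$$B(w),\ u,\ w,\ v,\ \text{the rest of }B(c),\ \text{the rest of }K$$

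is perfect: $\{c\}\cup B(c)$ is a clique, and the remaining members of $K$ are adjacent to neither $c$ nor $w$. Add $w\to v$. As before, $u\to v\leftarrow w$ is an unshielded collision and $c\to v$ is essential. Since $w$ is not adjacent to $X$, R1 makes $v\to X$ essential, and R2 makes $c\to X$ essential. Since $c$ is not adjacent to $Y$, R1 makes $X\to Y$ essential. Adding $u\to w$ makes the ordering perfect again, and $B(w)$ has gained $u$ and $v$.

*Handover.* Here $B(b)=K\setminus\{Y\}$ and $a$ is isolated. Choose $v\in K\setminus\{X,Y\}$. The ordering

$$b,\ a,\ v,\ K\setminus\{v,Y\},\ Y$$

is perfect. Add four edges, as follows.

First add $a\to v$, creating the unshielded collision $b\to v\leftarrow a$. Then $v\to X$, $b\to X$ and $X\to Y$ are essential, by R1, R2 and R1 respectively. The answer is $+$.

Second, add $b\to Y$. Each member of the clique $K\setminus\{v\}$ now has exactly the parents $b$ and $v$ outside that clique. So the clique can be reordered at will by covered edge reversals, and the answer is $\mathbf T_{X-Y}$. Reorder it so that $Y$ comes first.

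Third, add $a\to Y$, creating the unshielded collision $b\to Y\leftarrow a$. Since $a$ is not adjacent to $X$, R1 makes $Y\to X$ essential. The answer is $-$.

Fourth, add $b\to a$. The parents of $a$, $v$ and $Y$ are now the cliques $\{b\}$, $\{b,a\}$ and $\{b,a,v\}$. The other members of $K$ have their parents in the clique $K\cup\{b\}$. So the current ordering is perfect. The graph is that of the configuration with core $K\cup\{b\}$ and $B(a)=\{b,v,Y\}$.

*Idle move.* List the core first, and add the missing edge into the satellite. ⊣

The DAG $\mathcal K_m$ represents the configuration with a core of size $m$ and $k$ satellites of size 0. A **schedule** is a sequence of moves from that configuration that absorbs every satellite and includes at most one idle move. By proposition 7, a schedule yields a chain in which each orientation costs two edges and is preceded and followed by $\mathbf T_{X-Y}$. So the chain has exactly $\lfloor E/2\rfloor$ orientations. The schedule is **alternating** if they alternate between $+$ and $-$.

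**Proposition 8.** *(a) A schedule exists for all $m\ge2$ and $k\ge1$. (b) If $m$ is odd and $k\notin\{1,3\}$, an alternating schedule exists, beginning with either orientation.*

**Proof:** (a) Absorb the satellites one at a time. Between absorptions, all satellites have size 0, except for at most one *waiting* satellite of size 3. Let $j$ be the current size of the core.

- If $j$ is even, absorb a satellite of size 0 by $j/2$ steps.
- If $j$ is odd and a satellite is waiting, absorb it by $(j-3)/2$ steps.
- If $j$ is odd and none is waiting, bring a satellite to size $j-1$ by steps. If at least two other satellites remain, absorb it by a handover, which leaves one of them waiting. Otherwise, absorb it by an idle move.

A handover at core size $j$ leaves a satellite of size 0 for use at $j+1$, and the waiting satellite is absorbed at $j+2\ge5$. After an idle move, the core has even size and at most one satellite remains. So there is no second idle move.

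(b) Write $m=2h-1$, where $h\ge2$, and name the satellites $1,\dots,k$. We give alternating schedules for $k=2,4,5,7$. An exponent on a parenthesis denotes repetition.

*For $k=2$:*

$$(2^+1^-)^{h-1}\ \iota\ 2^+.$$

The repeated part brings both satellites to size $2h-2$. The idle move absorbs 1, and the last step absorbs 2.

*For $k=4$:*

$$(1^+2^-)^{h-1}\ [1^+3^-]\ 4^+2^-\ (4^+3^-)^{h-1}\ 4^+.$$

After the handover, $|K|=2h$, $s_2=2h-2$ and $s_3=3$. The next two steps give $s_4=2$ and absorb 2. The second repeated part brings $s_4$ to $2h$, and its last step absorbs 3 at size $2h+1$. The final step absorbs 4 at size $2h+2$.

The other two schedules share an opening. For $0\le t\le t'\le\min\{t+1,h-1\}$, let $\Pi(t,t')$ interleave the lists

$$(1^+)^{h-1}(3^+)^{t}\qquad\text{and}\qquad(2^-)^{h-1}(4^-_2)^{t'}$$

alternately, ending with a negative move. The guided steps are allowed because $2t'\le2h-2$. Afterward, nothing has been absorbed, $s_1=s_2=2h-2$, $s_3=2t$ and $s_4=2t'$. Satellite 4 will be free once 2 is absorbed.

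*For $k=5$,* let $t=\lfloor h/2\rfloor$ and $t'=\lceil h/2\rceil$:

$$\Pi(t,t')\ [1^+5^-]\ 3^+2^-\ (3^+5^-)^{t'-1}\ \iota\ (4^+5^-)^{t+1}.$$

After the handover, $|K|=2h$. If $h\ge3$, then $2t+2<2h$, so the pair $3^+2^-$ absorbs only 2. The steps that follow bring $s_3$ to $2h$, and the idle move absorbs 3. If $h=2$, then $3^+$ absorbs 3, the step $2^-$ brings $s_2$ to $2h$, the next part is empty, and the idle move absorbs 2. In both cases we now have $|K|=2h+2$, $s_4=2t'$ and $s_5=2t'+1$. Since $t+t'=h$, the last two steps of the schedule absorb 4 at size $2h+2$ and 5 at size $2h+3$.

*For $k=7$,* let $t=\lfloor(h-1)/2\rfloor$ and $t'=\lceil(h-1)/2\rceil$, so that $t+t'=h-1$ and $t'\ge1$:

$$\Pi(t,t')\ [1^+5^-]\ 3^+2^-\ 3^+6^-_5\ (3^+5^-)^{t'-1}\ [3^+7^-]\ (4^+5^-)^{t+2}\ (6^+7^-)^{h+1}.$$

Again $2t+2<2h$, so the pair $3^+2^-$ absorbs only 2, and then $|K|=2h+1$. The guided step $6^-_5$ is allowed because $s_5=3$. Just before the second handover, $s_3=2t+2t'+2=2h$, as required. Just after it:

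$$|K|=2h+2,\quad s_4=2t',\quad s_5=2t'+1,\quad s_6=2,\quad s_7=3.$$

The next part ends by absorbing 4 at size $2h+2$ and 5 at size $2h+3$, which frees 6. The last part ends by absorbing 6 at size $2h+4$ and 7 at size $2h+5$.

Every $k\notin\{1,3\}$ is a multiple of 4 plus one of $0,2,5,7$. The schedule for four satellites has no idle move and leaves a core of odd size. So repeat it as often as needed, leaving the other satellites at size 0, and finish with the schedule for the remainder. Any of these blocks may be replaced by its mirror image. So the orientations can be made to alternate across blocks, and the first can be chosen freely. ⊣

## 7 Sharp Causal Flipping Theorem

We can now state the main result.

**Theorem 2** (Sharp Causal Flipping). *Let $\mathbf P$ be the faithful linear Gaussian distributions or the faithful discrete distributions on $d\ge3$ variables, and let $N=\binom d2$.*

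*(i) The minimax number of retractions in chance is*

$$\inf_M r(M)=2\left\lfloor\frac{N-1}2\right\rfloor+1,$$

*and every consistent method strictly exceeds it.*

*(ii) If $d\ne6$, the minimax number of flips is*

$$\inf_M f(M)=\left\lfloor\frac{N-3}2\right\rfloor.$$

*If $d=6$, it is 5 or 6. For each $\epsilon>0$, a single almost surely convergent method comes within $\epsilon$ of the infima in both (i) and (ii).*

*(iii) Suppose that $\mathcal G$ has $k\ge1$ isolated variables other than $X$ and $Y$. Put $m=d-k$ and $E=km+\binom k2$. Let $M$ be consistent, let $\mathbf O$ be an open neighborhood of $p\in\mathbf P_{\mathcal G}$, and let $\epsilon>0$. Then some $q\in\mathbf O$ satisfies:*

$$r(M,q)>2\lfloor E/2\rfloor-\epsilon.$$

*If $m$ is odd and $k\notin\{1,3\}$, then some $q\in\mathbf O$ satisfies:*

$$f(M,q)>\lfloor E/2\rfloor-1-\epsilon.$$

*When $\mathcal G=\mathcal K_m$, neither constant can be increased, at any $p\in\mathbf P_{\mathcal G}$.*

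**Proof:** By proposition 5, it suffices to evaluate $\ell$ and $\phi$. The upper bounds are in proposition 6, and the single method in (ii) is that of proposition 4 with $\mathbf U=\mathbf P$.

For (iii), complete $\mathcal G$ on the other $m$ variables, following a topological ordering. This shows that $\mathcal G\preceq\mathcal K_m$. Continue with a schedule from proposition 8. The resulting chain has at least $2\lfloor E/2\rfloor$ changes. If the schedule is alternating, it has at least $\lfloor E/2\rfloor-1$ reversals.

For (i), the passage from $\mathcal G_\emptyset$ to $\mathcal K_2$ is one change. A schedule with $m=2$ supplies $2\lfloor(N-1)/2\rfloor$ more.

For (ii), pass from $\mathcal G_\emptyset$ to $\mathcal K_2$, and absorb a third variable by one negative step. That settles $d=3$. If $d=5$ or $d\ge7$, continue with an alternating schedule for $m=3$ that begins with $+$. Each of its $\lfloor(N-3)/2\rfloor$ orientations is a reversal. If $d=4$, continue instead with $1^+\iota$, which gives one reversal. If $d=6$, continue with $1^+\iota\,(2^-3^+)^2$, which gives five. ⊣

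Since $m\ge2$, we have $2\lfloor E/2\rfloor\ge2k$. So (iii) strictly improves the bound $k$ of Kelly and Mayo-Wilson in every case. Its lower bounds use only the closure property in proposition 2(a), so they hold for every dependency driven $\mathbf P$, as theirs does. If $m$ is even and $k\ge5$, the bound on flips applies with $m+1$ and $k-1$ in place of $m$ and $k$.

The flips are not due to rare samples. By proposition 3, there are one distribution and one list of sample sizes at which the method produces the whole alternating sequence, with chance as close to 1 as desired.

Isolation can also be dispensed with. Both parts of the next proposition apply to connected networks. Count each variable among its own descendants.

**Proposition 9.** *(a) Suppose that $\mathcal G$ has $k\ge1$ parentless variables, none of which has $X$ or $Y$ as a descendant. Let $m$ be the number of variables descended from none of them. Then the lower bounds in theorem 2(iii) hold for these $k$ and $m$, with $E=km+\binom k2$.*

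*(b) Let $D$ consist of $X$, $Y$, and the variables on directed paths between them. If $k$ variables are neither descendants nor parents of members of $D$, then $\ell(\mathcal G)\ge2k$ and $\phi(\mathcal G)\ge k-1$.*

**Proof:** (a) Let $S$ consist of the $k+m$ variables mentioned. No edge enters $S$ from outside, and the $k$ variables are isolated in the restriction of $\mathcal G$ to $S$. Extend each DAG $\mathcal H$ on $S$ to a DAG $\mathcal H^*$ on $\mathcal V$ as follows. List the remaining variables after $S$, in a fixed topological ordering of $\mathcal G$, and give each of them all earlier variables as parents. Then $\mathcal G$ is a subgraph of the extension of its own restriction. By proposition 1, equivalent DAGs have equivalent extensions, and every DAG equivalent to $\mathcal H^*$ restricts to one equivalent to $\mathcal H$. So $\mathcal H^*$ has the same answer as $\mathcal H$, and by theorem 1, chains extend to chains. Apply the proof of theorem 2(iii) on $S$.

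(b) A parent of a member of $D$ either lies in $D$ or is descended from no member of $D$. So we may add edges until $D$ is complete and its members have the same outside parents, without giving $D$ any new outside parents or descendants. Reorder $D$ by covered edge reversals so that it begins with $X,Y$. Let $Z$ be one of the $k$ variables. Adding $Z\to Y$ creates the unshielded collision $X\to Y\leftarrow Z$, so the answer is $+$. Adding $Z\to X$ makes $X\to Y$ covered again. Reverse it, and repeat with the next variable, with $X$ and $Y$ exchanged. ⊣

## 8 Nine Flips on Seven Variables

The table displays the chain for $d=7$, on variables $X,Y,Z,W_1,\dots,W_4$. Begin with a single edge between $X$ and $Y$. In each row, direct the existing edges by the ordering shown, with unlisted variables last. That gives a DAG equivalent to the preceding one. The first new edge produces the orientation shown, and the second restores $\mathbf T_{X-Y}$.

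| Move | Ordering | First edge | Answer | Second edge |
|---|---|---|---|---|
| $Z^-$ | $Y,Z,X$ | $Z\to X$ | $X\leftarrow Y$ | $Y\to Z$ |
| $1^+$ | $X,W_1,Z,Y$ | $W_1\to Z$ | $X\to Y$ | $X\to W_1$ |
| $2^-$ | $Y,W_2,Z,X$ | $W_2\to Z$ | $X\leftarrow Y$ | $Y\to W_2$ |
| $[1^+3^-]$, first half | $W_1,W_3,Z,X,Y$ | $W_3\to Z$ | $X\to Y$ | $W_1\to Y$ |
| $[1^+3^-]$, second half | $W_1,W_3,Z,Y,X$ | $W_3\to Y$ | $X\leftarrow Y$ | $W_1\to W_3$ |
| $4^+$ | $X,W_4,Z,Y,W_1$ | $W_4\to Z$ | $X\to Y$ | $X\to W_4$ |
| $2^-$ | $Y,Z,W_1,W_2,X$ | $W_2\to X$ | $X\leftarrow Y$ | $W_1\to W_2$ |
| $4^+$ | $X,Z,W_1,W_4,W_2,Y$ | $W_4\to W_2$ | $X\to Y$ | $W_1\to W_4$ |
| $3^-$ | $W_1,Z,Y,W_2,W_3,X$ | $W_3\to X$ | $X\leftarrow Y$ | $W_2\to W_3$ |
| $4^+$ | $X,Z,W_1,W_2,W_3,W_4,Y$ | $W_4\to Y$ | $X\to Y$ | $W_3\to W_4$ |

Each of the 21 edges changes the answer, and the orientation is reversed nine times. Spending one variable on each orientation would reverse it four times.

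## 9 Is One Edge Easier than the Whole Network?

One might hope to gain stability by asking about a single edge and ignoring the rest. In the worst case, the gain is at most one retraction. The proofs of propositions 3 and 4 use nothing about the question except that its answer is determined by $Ip$. For the question that asks for the whole equivalence class, they give the minimax value $N$, a statistical counterpart of the result of Schulte et al. (2007). For one edge, theorem 2 gives $N$ or $N-1$.

The theorem also supplies a definite standard for comparing methods by their retractions. It does not say whether any published search algorithm meets that standard, and the method of proposition 4 is not designed for efficient computation. Nor does it bound the sample sizes at which the flips occur. Two counting problems remain open here: whether the minimax number of flips on six variables is five or six, and the exact value of $\phi(\mathcal K_m)$ in the cases that proposition 8(b) omits. The count of retractions has no such exceptions.
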